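# Identifying an Arbitrary Subspace from Incomplete Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix any $r$-dimensional subspace of $\mathbb R^d$ and draw $N\ge d/2$ columns from a density on it. Suppose each column is observed on coordinates that would determine it if the subspace were known. This paper shows that $O(r+\log d)$ further random entries per row make the rank-$r$ completion unique with high probability. The subspace need not be generic or incoherent. This determines the sample complexity of matrix completion for each individual subspace, up to a universal constant. The paper also gives a deterministic condition for uniqueness, and shows that the assumption on the columns cannot be dropped.

## I. Introduction

Completing a low-rank matrix involves two tasks: identifying its column space, and locating each column within that space. The second is a linear problem. This paper asks how many additional samples the first one costs.

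Pimentel-Alarcón, Boston and Nowak [1] characterized the coordinate projections that identify *almost every* subspace. Their work and the related theory of completable patterns [2–4] give no guarantee for a prescribed subspace, such as one defined by a network or by sparse factor loadings. Results based on the coherence $\mu$ do apply to prescribed matrices. For a $d\times d$ matrix, order $\mu r\log d$ entries per column are necessary in the worst case [5] and are now known to suffice [6, 7]. This worst-case rate can be far above what a particular subspace needs.

We show that for *every* subspace, identification costs only $O(r+\log d)$ random entries per row, provided that the columns are generic within the subspace. Uniform sampling needs this many just to observe each row $r$ times. The results concern uniqueness, and we do not give an efficient completion algorithm.

### Organization of the paper

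Section II contains the model and the two main theorems, which are proved in Sections III and IV. Section V derives the consequences for uniform sampling. Section VI shows what fails for non-generic columns. The remaining proofs are in the appendix.

## II. Model and main results

Let $S^\star$ be any $r$-dimensional subspace of $\mathbb R^d$, where $1\le r<d$, and let $U\in\mathbb R^{d\times r}$ be a basis of it. The data matrix is $X=U\Theta$, with $N\ge r$ columns $x_i=U\theta_i$. Our assumption on the data includes the model of [1, Section IV].

**A1.** The matrix $\Theta$ has a density on $\mathbb R^{r\times N}$.

A pattern $\Omega=(\omega_1,\dots,\omega_N)$ lists the observed coordinates $\omega_i\subset[d]$ of each column. A subscript $\omega$ restricts a vector or a subspace to the coordinates in $\omega$.

A *completion* is a real or complex matrix of rank at most $r$ that agrees with $X$ on $\Omega$. We say that $\Omega$ *completes* $S^\star$ if, under A1, $X$ is almost surely the only completion. This property depends only on $\Omega$ and $S^\star$, and it is preserved when entries are added to $\Omega$.

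Call $\omega$ *determining* if $\dim S^\star_\omega=r$. If $\omega_i$ is not determining, some nonzero vector of $S^\star$ can be added to $x_i$ without changing the observations. So the following condition is necessary even for an oracle that knows $S^\star$.

**A2.** Every $\omega_i$ is determining.

**Example 1.** If $S^\star$ consists of the polynomials of degree less than $r$, evaluated at $d$ distinct points, then any $r$ coordinates are determining. If $S^\star$ consists of the potential differences along the $d$ edges of a connected graph on $r+1$ vertices, then $\omega$ is determining exactly when its edges connect all the vertices.

Under A2, define the *redundancy* of $\Omega$ by

$$
\lambda=\min_{Y}\ \frac{\sum_{i=1}^N(\dim Y_{\omega_i}-r)}{\dim Y-r},\tag{1}
$$

where $Y$ ranges over the real subspaces that strictly contain $S^\star$. This is a subspace design parameter in the sense of [8].

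> **Theorem 1.** Let $S^\star$ be arbitrary, let A2 hold, and suppose that each column has at most $\ell$ observed entries. If $\lambda>\ell-1$, then $\Omega$ completes $S^\star$. If $\lambda<r$, it does not.

With $r+1$ entries per column, as in [1, 2], this decides uniqueness for every subspace and every pattern outside the boundary case $\lambda=r$. Both outcomes occur in that case [2].

The next theorem is the main result. It says that the necessary condition A2 is always close to sufficient.

> **Theorem 2.** Let $S^\star$ be arbitrary, and let $\Omega^0$ be any pattern satisfying A2. Form $\Omega$ by adding each entry to $\Omega^0$ independently with probability $p$. Let $0<\epsilon\le1$. Then $\Omega$ completes $S^\star$ with probability at least $1-\epsilon$ if either of the following holds:
>
> (a) $N\ge d/2$ and $pN\ge C\,\big(r+\log(d/\epsilon)\big)$, where $C$ is a universal constant;
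>
> (b) $p(N-d)\ge r+4\sqrt{pN\log(2N/\epsilon)}$.

Here $pN$ is the expected number of random samples per row. Neither bound depends on $S^\star$ or on $\Omega^0$, which may be chosen adversarially before the random entries are drawn. The proof gives $C=4\cdot10^5$, which we have not tried to optimize.

Part (b) gives the sharp constant for wide matrices: if $N/d\to\infty$ and $r/\log N\to\infty$, then $(1+o(1))r$ samples per row suffice. This constant cannot be lowered. If $\Omega^0$ has $r$ entries per column, the ratio in (1) at $Y=\mathbb R^d$ concentrates around $pN$, and Theorem 1 requires it to be at least $r$.

## III. Proof of Theorem 1

Real subspaces are identified with their complexifications when needed. Let $\mathbb K$ be the field generated by the entries of $U$. It is countable, so the entries of $\Theta$ are almost surely algebraically independent over $\mathbb K$. We assume this in Sections III and IV.

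The first lemma says that a subspace described by few parameters can satisfy only few accidental constraints. It is a quantitative form of the validation argument in [1, Corollary 3].

**Lemma 1.** Let $\mathbb K\subset\mathbb K_0\subset\mathbb L\subset\mathbb C$ be fields, and let $I$ be a set of columns such that the entries of $(\theta_i)_{i\in I}$ are algebraically independent over $\mathbb K_0$. Let $S\subset\mathbb C^d$ be a subspace with a basis over $\mathbb L$. Suppose that $(x_i)_{F_i}\in S_{F_i}$ for some sets $F_i\subset[d]$, $i\in I$. Then

$$
\sum_{i\in I}\Big(\dim(S^\star+S)_{F_i}-\dim S_{F_i}\Big)\le\operatorname{trdeg}(\mathbb L/\mathbb K_0).
$$

*Proof.* Let $e_i$ be the $i$th summand. The vector $\theta_i$ lies in $\{\theta:(U\theta)_{F_i}\in S_{F_i}\}$. This subspace is defined over $\mathbb L$ and has codimension $e_i$. Hence

$$
r|I|\le\operatorname{trdeg}\big(\mathbb L(\theta_i:i\in I)/\mathbb K_0\big)\le\operatorname{trdeg}(\mathbb L/\mathbb K_0)+\sum_{i\in I}(r-e_i).\qquad\square
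$$

Following [1], we encode the projections by their normal vectors. Let $A_i$ be a $d\times(|\omega_i|-r)$ matrix over $\mathbb K$ whose columns form a basis of the vectors that are supported on $\omega_i$ and orthogonal to $S^\star$. For every subspace $Y\supset S^\star$,

$$
\dim A_i^{\mathsf T}Y=\dim Y_{\omega_i}-r.\tag{2}
$$

**Lemma 2.** Let $Q$ be a real complement of $S^\star$, and let $T$ be a complex linear space of $d\times r$ matrices with columns in $Q$. Then $\sum_i\dim A_i^{\mathsf T}T\ge\lambda\dim T$.

*Proof.* By (1) and (2), every real subspace $R\subset Q$ satisfies $\sum_i\dim A_i^{\mathsf T}R\ge\lambda\dim R$.

Separate real and imaginary parts to view $T$ as a real space of $2r$-tuples of vectors in $Q$. This doubles all dimensions in the statement. Let $R_t$ consist of the $t$th members of those tuples whose first $t-1$ members vanish. Then $\dim T=\sum_t\dim R_t$.

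The same construction applied to $A_i^{\mathsf T}T$ gives spaces containing $A_i^{\mathsf T}R_t$. Thus $\dim A_i^{\mathsf T}T\ge\sum_t\dim A_i^{\mathsf T}R_t$, and summing over $i$ proves the lemma. $\square$

We now compare the two lemmas on a tangent space. A related tangent-space argument is used to compare notions of tensor rank in [9].

*Proof of Theorem 1.* Suppose that $\lambda>\ell-1$ and that $X'\ne X$ is a completion. Let $S$ be an $r$-dimensional subspace containing the columns of $X'$. By A2, $S\ne S^\star$.

Rational subspaces are Zariski dense in the Grassmannian, so some rational subspace $Q$ is complementary to both $S^\star$ and $S$. Then $S$ has a basis $U+\Phi$, where the columns of $\Phi$ lie in $Q$. Put

$$
\tau=\operatorname{trdeg}(\mathbb K(\Phi)/\mathbb K),\qquad g_i=\operatorname{rank}A_i^{\mathsf T}\Phi=\dim(S^\star+S)_{\omega_i}-r.
$$

Since $\dim S_{\omega_i}\le r$, Lemma 1 gives $\sum_i g_i\le\tau$.

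Let $\mathcal V$ be the complex zero set of all polynomials over $\mathbb K$ that vanish at $\Phi$. It has dimension $\tau$ and consists of matrices with columns in $Q$. Let $T$ be the tangent space at a smooth point of a $\tau$-dimensional component.

Multiplication by $A_i^{\mathsf T}$ maps $\mathcal V$ into the $(|\omega_i|-r)\times r$ matrices of rank at most $g_i$. These form a variety of dimension $g_i(|\omega_i|-g_i)\le g_i(\ell-1)$. The rank of a differential at a smooth point is at most the dimension of the image. So Lemma 2 gives

$$
\lambda\tau\le\sum_i\dim A_i^{\mathsf T}T\le(\ell-1)\sum_i g_i\le(\ell-1)\tau.
$$

Thus $\tau=0$, and $A_i^{\mathsf T}\Phi=0$ for all $i$. Lemma 2 applied to the span of $\Phi$ now gives $\Phi=0$, which contradicts $S\ne S^\star$.

Next suppose that $\lambda<r$. Choose $Y=S^\star\oplus R$ such that the numbers $g_i=\dim Y_{\omega_i}-r$ satisfy $\sum_i g_i<r\dim R$. Consider the complex matrices $\Phi$ near $0$ with columns in $R$.

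In each $\omega_i$, choose $r$ determining coordinates, and $g_i$ more that together with them determine every vector of $Y_{\omega_i}$. On the first $r$ coordinates, the equation $(U+\Phi)\theta_i'=x_i$ defines $\theta_i'$ as a holomorphic function of $\Phi$. Agreement on all of $\omega_i$ then amounts to $g_i$ equations in $\Phi$.

In total there are fewer equations than variables, and $\Phi=0$ is a solution. It is therefore not isolated. For a nearby solution $\Phi\ne0$, the matrix $\Theta'$ has rank $r$. Hence $(U+\Phi)\Theta'$ is a completion whose column space is not $S^\star$. $\square$

## IV. Proof of Theorem 2

Part (b) follows from Theorem 1 and a tail bound for $\lambda$, and is proved in the appendix. That route needs $N>d$, so part (a) requires a different argument.

Suppose a second completion differs from $X$ in about $h$ entries per column. We show that much of the set of differing entries is also the support of a matrix described by about $rh$ parameters. Random sampling is unlikely to miss such a support, because its size is of order $hN$.

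The probabilistic step is the next lemma. It is related to the zero-pattern bounds of [10, 11], which were applied to completion in [7]. Its bound does not depend on the number of polynomials, and this is what saves a logarithm.

**Lemma 3.** Let finitely many polynomials $f_e$ of degree at most $2$ on $\mathbb C^n$ be partitioned into blocks. Sample each index $e$ independently with probability $p$. Let $m\ge1$ and $v\ge0$ be integers, let $w\ge0$, and put $q=1-(1-p)^m$. Consider the event that some $\xi\in\mathbb C^n$ satisfies both of the following:

1. At least $w$ blocks contain $m$ or more indices with $f_e(\xi)\ne0$.
2. At most $v$ blocks contain a sampled index with $f_e(\xi)\ne0$.

This event has probability at most $8^n4^v e^{-qw/2}$.

*Proof.* Reveal the blocks one at a time, keeping a finite list of tokens $(W,b,a)$. Here $W\subset\mathbb C^n$ is an irreducible variety, $b$ is a budget, and $a$ is a counter. The value of a token is

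$$
\deg(W)\,8^{\dim W}\,4^b\,(1-q/2)^{-a}.
$$

Start with the single token $(\mathbb C^n,v,0)$.

A token is *active* at a block if at least $m$ polynomials of the block are not identically zero on $W$. Inactive tokens are left unchanged. For an active token, fix $m$ such polynomials before revealing the block.

- If none of them is sampled, replace the token by $(W,b,a+1)$.
- Otherwise let $f_e$ be the first sampled one. Replace the token by the tokens $(W',b,a+1)$, one for each irreducible component $W'$ of $W\cap\{f_e=0\}$. If $b\ge1$, also add $(W,b-1,a+1)$.

The second case has probability $q$. Each $W'$ has dimension $\dim W-1$, and $\sum\deg W'\le2\deg W$ by Bézout's inequality [10]. Apart from the counter, the value is therefore multiplied by at most $1/4+1/4$ in this case. Including the counter, the expected multiplier is at most $(1-q+q/2)/(1-q/2)=1$. So the expected final total value is at most $8^n4^v$.

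Suppose that $\xi$ exists. Follow a sequence of tokens whose varieties contain $\xi$, spending one unit of budget whenever the selected polynomial is nonzero at $\xi$. By condition 2 the budget suffices. By condition 1 the token is active at least $w$ times. Its final value is thus at least $e^{qw/2}$, and Markov's inequality finishes the proof. $\square$

Assume the hypotheses of part (a). Since $p\le1$, they imply $r\le N/8$. For each column, fix a determining set $B_i\subset\omega_i^0$ of size $r$, and define

$$
\pi_i(y)=y-U\,U_{B_i}^{-1}\,y_{B_i}.
$$

This is the unique vector of $y+S^\star$ that vanishes on $B_i$. The linear maps $\pi_i$ depend neither on $\Theta$ nor on the random entries.

Let $X'\ne X$ be a completion, let $S$ be its column space, and put $Y=S^\star+S$. Write

$$
z_i=x_i-x_i',\qquad E_i=\operatorname{supp}z_i,\qquad F_i=[d]\setminus E_i,\qquad g_i=\dim Y_{F_i}-r.
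$$

Each $F_i$ contains $\omega_i$ and is therefore determining.

Let $h$ be an integer median of the sizes $|E_i|$. Call a column *light* if $|E_i|\le h$ and *heavy* if $|E_i|\ge h$. There are at least $N/2$ columns of each kind. If $h=0$, the light columns span $S^\star$, so $S=S^\star$ and A2 gives $X'=X$. Hence $h\ge1$.

**Lemma 4.** There is a set $I_0$ of at most $r$ columns such that $\sum_{i\notin I_0}g_i\le9rh$.

*Proof.* Let $S_0$ be the span of the light columns of $X'$, and write $\dim S_0=r-\kappa$. Choose a set $I_0$ of light columns forming a basis of $S_0$. Put

$$
\mathbb K_0=\mathbb K(\theta_i:i\in I_0),\qquad \mathbb L_0=\mathbb K_0(z_i:i\in I_0).
$$

The space $S_0$ has a basis over $\mathbb L_0$. Each of these $z_i$ has at most $h$ nonzero entries, so $\operatorname{trdeg}(\mathbb L_0/\mathbb K_0)\le rh$.

Apply Lemma 1 to $S_0$ and the light columns outside $I_0$. Each summand is at least $\kappa$, because $F_i$ is determining. Thus $\kappa(N/2-r)\le rh$, and so $\kappa\le4rh/N$.

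The space $S$ is spanned by $S_0$ and at most $\kappa$ further vectors. Adjoin their entries to $\mathbb L_0$ to obtain a field $\mathbb L$. Since $d\le2N$,

$$
\operatorname{trdeg}(\mathbb L/\mathbb K_0)\le rh+\kappa d\le9rh.
$$

Now apply Lemma 1 to $S$ and all the columns outside $I_0$. Its $i$th summand is at least $g_i$. $\square$

Put $g=\lfloor72rh/N\rfloor$, and call column $i$ *good* if $i\notin I_0$ and $g_i\le g$. By Lemma 4, fewer than $N/8+r\le N/4$ columns are not good. So at least $N/4$ good columns are heavy, and at least $N/4$ are light.

**Lemma 5.** There are a matrix $D\in\mathbb C^{d\times(g+1)}$ with columns in $Y$ and vectors $\varphi_i\in\mathbb C^{g+1}$ such that $\pi_i(D\varphi_i)$ has support exactly $E_i$ for every good $i$.

*Proof.* Let $Q_i=\{y\in Y:\operatorname{supp}\pi_i(y)\subset E_i\}$. Since $B_i\subset F_i$, this is the set of $y\in Y$ with $y_{F_i}\in S^\star_{F_i}$. It therefore has codimension $g_i$ in $Y$.

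We have $z_i\in Q_i$ and $\pi_i(z_i)=z_i$. Hence, for each $j\in E_i$, the subspace $H_{ij}=\{y\in Q_i:\pi_i(y)_j=0\}$ has codimension $g_i+1$ in $Y$.

Choose the columns of $D$ generically in $Y$. For every good $i$ and every $j\in E_i$, the induced map $\mathbb C^{g+1}\to Y/H_{ij}$ is then surjective. So $D^{-1}(H_{ij})$ is a proper subspace of $D^{-1}(Q_i)$. Take $\varphi_i\in D^{-1}(Q_i)$ outside these finitely many proper subspaces. $\square$

*Proof of Theorem 2(a).* For each $h\ge1$, we show that a second completion with median $h$ forces an unlikely event that does not involve $\Theta$.

*Case $ph\ge100$.* Set $\varphi_i=0$ for the columns that are not good. The matrix with columns $\pi_i(D\varphi_i)$ has at least $hN/4$ nonzero entries, and none of them is sampled. Its entries are fixed quadratic polynomials in

$$
(g+1)(d+N)\le216rh+3N
$$

variables. Apply Lemma 3 with single entries as blocks, $m=1$ and $v=0$. The probability that such a matrix exists is at most

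$$
8^{216rh+3N}e^{-phN/8}\le\exp(450rh-phN/16),
$$

where we used $3\log8<100/16$.

*Case $ph<100$.* Here $72rh/N<7200/C<1$, so $g=0$ and $D$ is a single vector $y$. For every good $i$ we have $Q_i=Y$, and $\pi_i(y)$ has support exactly $E_i$. By Lemma 4, at most $9rh+r\le10rh$ columns are not good.

Replace $y$ by $\pi_{i_0}(y)$, where $i_0$ is a good light column. This changes none of the vectors $\pi_i(y)$, and $y$ now has at most $h$ nonzero entries.

For each of the at most $d^h$ sets of $h$ coordinates, apply Lemma 3 to the entries of the $\pi_i(y)$, with $y$ supported on that set. Take the columns as blocks, with $m=h$, $w=N/4$ and $v=10rh$. In this case

$$
q\ge1-e^{-ph}\ge\frac{ph}{1+ph}\ge\frac{ph}{101}.
$$

So the probability that such a $y$ exists is at most

$$
d^h\,8^h\,4^{10rh}e^{-phN/808}\le\exp(h\log d+16rh-phN/808).
$$

In both cases the probability is at most $\exp\big(-h(pN/808-450r-\log d)\big)$. For $C=4\cdot10^5$ this is at most $(\epsilon/e)^h$, and the sum over $h\ge1$ is less than $\epsilon$. Outside these events, no algebraically independent $\Theta$ admits a second completion. $\square$

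## V. Implications for low-rank matrix completion

### Deterministic patterns

Theorem 1 can be checked using the linear identifiability problem of [1].

**Corollary 1.** Let A2 hold with at most $\ell$ entries per column. Suppose that the columns can be split into $\ell$ groups, and that in each group the matrices $A_i$ together have rank $d-r$. Then $\Omega$ completes $S^\star$.

The rank condition says that the projections $S^\star_{\omega_i}$ of each group identify $S^\star$. For generic $S^\star$, criteria with $r+1$ such groups appear in [2, 3]. Corollary 1 holds for every $S^\star$.

### Uniform sampling

Now observe each entry independently with probability $p$, reading rates above $1$ as $1$. Let $P_{\rm or}(p)$ be the probability that A2 holds, so that the oracle succeeds. Let $P_{\rm un}(p)$ be the probability that the pattern completes $S^\star$. Let $p_{\rm or}$ and $p_{\rm un}$ be the least rates at which these probabilities reach $1/2$. Put

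$$
\Delta=C\,\frac{r+\log(d/\epsilon)}{N}.
$$

**Corollary 2.** For every $S^\star$ and every $N\ge d/2$,

$$
P_{\rm un}(p)\le P_{\rm or}(p)\qquad\text{and}\qquad P_{\rm un}(p+\Delta)\ge(1-\epsilon)P_{\rm or}(p).
$$

Moreover,

$$
\max\Big\{p_{\rm or},\ \frac{r+\log d}{4N}\Big\}\ \le\ p_{\rm un}\ \le\ 2p_{\rm or}+C\,\frac{r+\log(3d)}{N}.
$$

These statements also hold if only real completions are allowed.

Thus $p_{\rm un}\asymp p_{\rm or}+(r+\log d)/N$, uniformly over all subspaces. The subspace enters only through $p_{\rm or}$, its threshold for correcting erasures as a linear code. For the graph in Example 1, this is the rate at which a random subgraph is connected with probability $2^{-1/N}$.

**Corollary 3.** Let $N\ge d/2$. Then $P_{\rm un}(p)\ge1-2\epsilon$ in each of the following cases.

(a) Every nonzero vector of $S^\star$ has at least $\gamma d$ nonzero entries, and
$$p\ge\frac{2\,(r+\log(N/\epsilon))}{\gamma d}+\Delta.$$

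(b) The orthogonal projector onto $S^\star$ has diagonal entries at most $\mu r/d$, and
$$p\ge\frac{\mu r}{d}\log\frac{rN}{\epsilon}+\Delta.$$

**Example 2.** Take the polynomial subspace of Example 1, with $N=d\ge2r$. By part (a), $O(r+\log d)$ entries per column suffice for every choice of evaluation points. The coherence bounds [6, 7] ask for at least order $r\log d$. The bound in [2] has order $r+\log d$, but it assumes a generic subspace and $(r+1)(d-r)$ columns.

**Example 3.** Let $S^\star$ be spanned by the indicators of $r$ disjoint blocks of size $d/(\mu r)$, as in [5]. Then

$$
P_{\rm or}(p)=\big(1-(1-p)^{d/(\mu r)}\big)^{rN}.
$$

If $\mu r\to\infty$ and $\mu r\log(rN)=o(d)$, this gives $p_{\rm or}\sim(\mu r/d)\log(rN)$, and $\Delta$ is of smaller order. In this range, part (b) gives the worst-case threshold under A1 with its exact leading constant.

## VI. Why the columns must be generic

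One might hope to replace A1 by a second oracle condition, asking that every row also be determined when the row space is known. The next result shows that this fails by an unbounded factor, even for incoherent and perfectly conditioned matrices.

> **Theorem 3.** Let $d=tb\to\infty$, where $t$ and $b$ are integers, $4$ divides $t$, $t\ge(\log d)^5$ and $b\ge\log t$. Put $r=3t/4$. There is a symmetric $d\times d$ matrix $X$ of rank $r$, with coherence at most $4/3$ and equal nonzero singular values, for which the following hold with probability $1-o(1)$ under uniform sampling.
>
> (a) If $p\ge4r/d$, the observed set of every column is determining for the column space, and that of every row is determining for the row space.
>
> (b) If $p\le r\sqrt{\log r}/(10d)$, there is a real completion of rank less than $r$.

By Corollary 2, almost every $d\times d$ matrix with the same column space is determined by $O(r)$ entries per column. This particular matrix needs at least order $r\sqrt{\log r}$. The proof is in the appendix.

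## VII. Conclusions

For at least $d/2$ columns drawn from a density on an arbitrary subspace, not knowing the subspace costs $O(r+\log d)$ random entries per row. The threshold for unique completion is therefore set, up to a universal constant, by two linear requirements: each column must be determined within the subspace, and each row must be observed $r$ times.

Two questions remain open here. One is whether Theorem 2(a) holds when $N$ is much smaller than $d$. The other is whether the gap in Theorem 3 is the largest possible for non-generic columns.

## Appendix

### Proof of Theorem 2(b)

We first prove an analogue, for $\lambda$, of Karger's theorem on packing bases in a random sample of a matroid [12].

**Lemma 6.** In the setting of Theorem 2, for $0<\delta<1$,

$$
\mathsf P\big(\lambda\le(1-\delta)pN\big)\le d\,e^{-\delta^2pN/2}.
$$

*Proof.* Work in $V=\mathbb R^d/S^\star$, on which the maps $\pi_i$ of Section IV are injective. Let

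$$
K_i=\{y\in V:\pi_i(y)_{\omega_i}=0\},\qquad g_i(W)=\dim W-\dim(W\cap K_i).
$$

Then $\lambda$ is the minimum of $\sum_i g_i(Y)/\dim Y$ over the nonzero subspaces $Y\subset V$. For a fixed subspace $W$, some $\dim W$ coordinates are linearly independent on $\pi_i(W)$. Each is observed with probability at least $p$, so

$$
\mathsf E\,g_i(W)\ge p\dim W.\tag{3}
$$

Maintain a chain $0=W_0\subset W_1\subset\cdots$, starting with $W_m=V$ for all $m\ge1$. When column $i$ is revealed, simultaneously replace each $W_m$, $m\ge1$, by

$$
W_m'=W_{m-1}+(W_m\cap K_i).
$$

The new spaces are again nested, and only finitely many differ from $V$.

*If $W_n=0$ at the end, then $\lambda\ge n$.* To see this, fix $Y$ and put $c(W)=\dim Y-\dim(Y\cap W)$. This function satisfies $c(W\cap W')+c(W+W')\le c(W)+c(W')$. With $P_m=W_m+K_i$, we have $W_m\cap P_{m-1}=W_m'$ and $W_m+P_{m-1}=P_m$. Hence

$$
c(W_m')+c(P_m)\le c(W_m)+c(P_{m-1}).
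$$

Summing over $m\ge1$ shows that $\sum_{m\ge1}c(W_m)$ increases by at most $c(K_i)=g_i(Y)$ at step $i$. This sum starts at $0$, and it ends at $n\dim Y$ or more if $W_n=0$. This proves the claim.

Now put $\rho=1-\delta$ and $\Psi=\sum_{m\ge1}\rho^m\dim W_m$. Since

$$
\dim W_m'=\dim W_m-g_i(W_m)+g_i(W_{m-1}),
$$

step $i$ decreases $\Psi$ by $\delta\sum_m\rho^m g_i(W_m)$. By (3), it multiplies the expectation of $\Psi$ by at most $1-p\delta$.

Initially $\Psi=(d-r)\rho/\delta$. If $W_n\ne0$ at the end, then $\Psi\ge\rho^n/\delta$. Take $n=\lfloor\rho pN\rfloor+1$. Markov's inequality gives

$$
\mathsf P(\lambda\le\rho pN)\le\mathsf P(W_n\ne0)\le d\,\rho^{-\rho pN}e^{-\delta pN}\le d\,e^{-\delta^2pN/2}.\qquad\square
$$

To prove part (b), shrink each $\omega_i^0$ to a determining set of size $r$. This can only make completion harder. Put $\Lambda=\log(2N/\epsilon)$. The hypothesis implies $N>d$ and $pN\ge16\Lambda$.

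By Lemma 6, with probability at least $1-\epsilon/2$,

$$
\lambda>pN-\sqrt{2pN\Lambda}.
$$

By Bernstein's inequality and a union bound, with probability at least $1-\epsilon/2$ the largest column size $\ell$ satisfies

$$
\ell\le r+pd+\sqrt{2pd\Lambda}+\tfrac23\Lambda\le r+pd+\big(\sqrt2+\tfrac16\big)\sqrt{pN\Lambda}.
$$

Since $2\sqrt2+1/6<4$, these inequalities give $\lambda>\ell$, and Theorem 1 applies. $\square$

### Proof of Corollary 1

The matrices $A_i^{\mathsf T}$ of one group have common kernel $S^\star$. By (2), each group contributes at least $\dim Y-r$ to the numerator of (1). Hence $\lambda\ge\ell$. $\square$

### Proof of Corollary 2

The first inequality holds because A2 is necessary. The union of independent patterns of rates $p$ and $\Delta$ has rate at most $p+\Delta$, so Theorem 2(a) gives the second. The union of two independent patterns of rate $p_{\rm or}$ satisfies A2 with probability at least $3/4$. Taking $\epsilon=1/3$ then gives the upper bound on $p_{\rm un}$.

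If a row has fewer than $r$ observed entries, some nonzero real vector in the row space of $X$ vanishes on them. Adding it to that row gives a second completion. So at $p=p_{\rm un}$, all rows have at least $r$ observed entries with probability at least $1/2$.

Markov's inequality now gives $pN\ge r/2$. Also $(1-(1-p)^N)^d\ge1/2$, so $(1-p)^N\le1/d$. If $p\le1/2$, this gives $pN\ge\frac12\log d$. If $p>1/2$, then $pN>d/4\ge\frac12\log d$. Therefore $pN\ge(r+\log d)/4$.

All the second completions used in these lower bounds are real. $\square$

### Proof of Corollary 3

Reveal the coordinates of one column at independent exponential times of rate $1$. By time $p$, each has been revealed with probability $1-e^{-p}\le p$. Let $k$ be the dimension of the space of vectors in $S^\star$ that vanish on the revealed coordinates. It starts at $r$ and drops by one at a rate equal to the size of the support of this space.

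In case (a), the rate is at least $\gamma d$ while $k>0$. If $Z$ is Poisson with mean $\gamma dp$, then at time $p$,

$$
\mathsf P(k>0)\le\mathsf P(Z<r)\le2^r\,\mathsf E\,2^{-Z}=2^re^{-\gamma dp/2}.
$$

In case (b), the projector onto a $k$-dimensional subspace of $S^\star$ has trace $k$ and diagonal entries at most $\mu r/d$. So the rate is at least $kd/(\mu r)$, and at time $p$,

$$
\mathsf P(k>0)\le\mathsf E\,k\le r\,e^{-pd/(\mu r)}.
$$

In either case, a union bound over the columns gives $P_{\rm or}(p-\Delta)\ge1-\epsilon$. Now apply Corollary 2. $\square$

### Proof of Theorem 3

Let $P$ be the orthogonal projector onto an $r$-dimensional subspace of $\mathbb R^t$ for which any $r$ coordinates are determining. Let $J$ be the $b\times b$ all-ones matrix, and put

$$
X=P\otimes J=I\otimes J-(I-P)\otimes J.\tag{4}
$$

Then $X/b$ is an orthogonal projector of rank $r$. Its diagonal entries are at most $1/b=\frac43r/d$, which proves the claims about coherence and singular values.

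(a) A set of coordinates is determining if it meets at least $3t/4$ of the $t$ blocks. At rate $p\ge4r/d=3/b$, each block is missed with probability at most $e^{-3}<1/20$. By Hoeffding's inequality, a given row or column fails with probability at most $e^{-2t/25}=o(1/d)$.

(b) By monotonicity it suffices to treat $p=a/b$, where $a=\sqrt{\log t}/10$. Note that $p\to0$. The last term in (4) has rank $t/4$. So it is enough to find a real matrix $M$ of rank less than $t/2$ that agrees with $I\otimes J$ on the sample. We use the coloring construction from index coding [13], analyzed as in the greedy coloring of random graphs [14].

First reveal the samples in the diagonal blocks, and view them as the edges of a bipartite graph on the rows and columns. Each degree is binomial with mean $a$. With probability $1-o(1)$, there are at most $2ad$ edges and all degrees are at most $\log d$. By König's theorem, the edges then split into at most $\log d$ matchings.

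Say that two edges $(j,i)$ and $(j',i')$ of a matching *conflict* if $(j,i')$ or $(j',i)$ is sampled. For a matching with $n$ edges, put

$$
k=\big\lceil12pn/\log t+t^{2/3}\big\rceil.
$$

Color its edges greedily with $k+2\lfloor\log d\rfloor$ colors, so that conflicting edges receive different colors. Use a separate set of colors for each matching.

When an edge is processed, conflicts inside its own block exclude at most $2\lfloor\log d\rfloor$ colors. Consider $k$ of the other colors, and let $n_c$ count the earlier edges of color $c$ in other blocks. Conflicts with those edges depend on distinct off-diagonal positions that have not yet been examined for this matching. So these colors are available independently, with probabilities $(1-p)^{2n_c}\ge e^{-4pn_c}$.

Since $\sum_c n_c\le n$, convexity shows that these probabilities sum to at least

$$
k\,e^{-4pn/k}\ge k\,t^{-1/3}\ge t^{1/3}.
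$$

The edge therefore has no available color with probability at most $\exp(-t^{1/3})=o(d^{-2})$. Thus all edges are colored with probability $1-o(1)$. The total number of colors is at most

$$
\frac{24pad}{\log t}+\big(t^{2/3}+1+2\log d\big)\log d=0.24\,t+o(t)<t/2.
$$

For each color, take the all-ones matrix on the rows and columns of its edges, extended by zeros. It has rank at most one, and the only sampled positions in its support are the edges of that color. Let $M$ be the sum of these matrices. It equals $1$ at the sampled positions in the diagonal blocks and $0$ at all other sampled positions, as required. $\square$
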